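# The Sharp Separation Threshold for Reordering Noisy Monotone Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the permutation that disorders a monotone Toeplitz matrix observed in noise. Cai and Ma showed that, over arbitrary sets of matrices and permutations, the Frobenius separation required is of order $\sigma\sqrt{n\log n}$. We prove that the transition is sharp and occurs at $\sqrt2\,\sigma\sqrt{n\log n}$. Above this level the constrained least squares estimator fails with probability at most $e^{-cn\log n}$. Below it there are parameter spaces on which every estimator has worst-case success probability at most $e^{-cn\log n}$. The bounds adapt to the signal, and they match for band matrices of every width and for linear and polynomial decay. We also show that efficient algorithms with membership access to the permutation set have a threshold of order exactly $\sigma n^{3/2}\sqrt{\log n}$.

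## I. Introduction

Suppose that we observe the symmetric $n\times n$ matrix
$$Y=\Pi\Theta\Pi^\top+Z .$$
The signal $\Theta=(\theta_{|i-j|})$ is an unknown Toeplitz matrix and $\Pi$ is an unknown permutation matrix. We identify $\Pi$ with the element $\pi$ of the symmetric group $\mathcal S_n$ for which $(\Pi\Theta\Pi^\top)_{uv}=\theta_{|\pi(u)-\pi(v)|}$, and call $\pi(v)$ the position of item $v$. The entries of $Z$ on and above the diagonal are independent and satisfy $\mathbb Ee^{tZ_{uv}}\le e^{\sigma^2t^2/2}$ for all $t$. By Gaussian noise we mean $Z_{uv}\sim N(0,\sigma^2)$.

Cai and Ma [1] proposed this model for pseudotemporal ordering of cells and for genome assembly. This paper determines how much signal is needed to recover the order.

### A. Exact Matrix Reordering

As in [1], the signal belongs to the class of ridged monotone Toeplitz matrices
$$\mathcal T_n=\{\Theta:\ \theta_1\ge\dots\ge\theta_{n-1}\ge0,\ \ \theta_1-\theta_{\lceil n/2\rceil}\ge\theta_{\lceil n/2\rceil}-\theta_{n-1}\}.$$
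An estimator $\widehat\Pi$ *succeeds* if $\widehat\Pi\Theta\widehat\Pi^\top=\Pi\Theta\Pi^\top$, and *fails* otherwise. For a parameter space $\mathcal T_n'\times\mathcal S_n'\subseteq\mathcal T_n\times\mathcal S_n$, put
$$\rho(\Theta,\mathcal S_n')=\min_{\substack{\Pi_1,\Pi_2\in\mathcal S'_n\\ \Pi_1\Theta\Pi_1^\top\ne\Pi_2\Theta\Pi_2^\top}}\|\Pi_1\Theta\Pi_1^\top-\Pi_2\Theta\Pi_2^\top\|_F,\qquad \rho^*=\inf_{\Theta\in\mathcal T_n'}\rho(\Theta,\mathcal S_n').$$

Theorems 1 and 2 of [1] state that constrained least squares succeeds with high probability when $\rho^*\ge C\sigma\sqrt{n\log n}$, for an unspecified constant $C$, and that recovery can be impossible when $\rho^*=0.02\,\sigma\sqrt{n\log n}$. The lower bound uses a tridiagonal matrix, and the authors ask whether other signals are equally hard. Their polynomial-time guarantee requires $\rho^*\gtrsim\sigma n^2$, and they ask what can be done efficiently between the two levels.

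### B. Main Results and Contributions

1. **(Sharp threshold.)** The constrained least squares estimator (LSE) succeeds with high probability whenever $\rho^*\ge(\sqrt2+\varepsilon)\sigma\sqrt{n\log n}$. Under Gaussian noise no estimator has this property with $\sqrt2-\varepsilon$, even if $\Theta$ is known.

2. **(Dependence on the signal.)** Both bounds hold with explicit constants that depend on $\Theta$. For band matrices of width $n^\gamma$, the constant at the least favorable height is $\sqrt{2(1-\gamma)}$. The sequence $\theta_j=\sigma j^{-1/2}$ attains the worst constant $\sqrt2$. For slower polynomial decay and for linear decay, every positive constant suffices.

3. **(Efficient algorithms.)** An $O(n^2)$-time algorithm succeeds with high probability when $\rho^*\gtrsim\sigma n^{3/2}\sqrt{\log n}$. This order is optimal among algorithms that make polynomially many membership queries to $\mathcal S_n'$.

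### C. Related Works

The closest work is [1], whose analysis of least squares builds on Flammarion, Mao and Rigollet [2]. Berenfeld, Carpentier and Verzelen [3] and Even, Giraud and Verzelen [4] study approximate seriation in Frobenius loss. They obtain statistical rates and low-degree lower bounds up to constant or logarithmic factors. Issartel, Giraud and Verzelen [5] give a rate-optimal efficient algorithm for bi-Lipschitz Robinson matrices. Their results identify the order of the critical slope for linear decay, which is the example behind our Theorem 4.

Sharp constants are known for hidden Hamiltonian cycles [6] and hidden nearest neighbor graphs [7]. Those papers fix the form of the signal and allow all permutations. Here the signal is unknown, and only the minimum distance of the permutation set is constrained.

Several ideas come from coding theory: the Singleton bound [8], Gilbert's greedy packing [9], the change-of-measure strong converse [10], and the separate treatment of a noise direction shared by many competitors [11]. The new ingredient is a multiscale description of permutations that makes these ideas applicable to every monotone Toeplitz signal.

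### D. Organization

Section II presents the statistical limit. Sections III and IV treat efficient algorithms, and Section V discusses what remains open. The theorems are proved in Section VI and the technical results in Section VII.

### E. Notation

We write $N=n\log n$, $[n]=\{1,\dots,n\}$, $s\vee t=\max(s,t)$ and $s_+=s\vee0$. A *profile* is a nonincreasing sequence $x=(x_1,\dots,x_{n-1})$, extended by $x_k=x_{n-1}$ for $k\ge n$. For a profile $x$ let
$$f_x(K)=\sum_{k=1}^K(x_k-x_K)^2 .$$
This function is nondecreasing, and $f_x(1)=0$.

The vector $x^\pi$ is indexed by unordered pairs of distinct items and has entries $x^\pi_{uv}=x_{|\pi(u)-\pi(v)|}$. In Euclidean norms and inner products, $x$ stands for $x^{\rm id}$. A squared Frobenius distance is thus twice the corresponding $\|x^\pi-x^{\pi'}\|^2$. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform over profiles and permutations, but may depend on $\varepsilon$.

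## II. Sharp Statistical Limit for Matrix Reordering

Given $\Theta$, let $x=(\theta_1,\dots,\theta_{n-1})/\sigma$ and $E=f_x(n-1)$. Define
$$\psi(\tau)=\max_{1\le K\le n-1}\{\tau\log K-f_x(K)\},$$
$$\kappa(\Theta)=2\psi(2)-2\int_0^2\psi(\tau)\,d\tau,\qquad \underline\kappa(\Theta)=\max_{0\le\tau\le2}\{\tau(2\log n-E)-2\psi(\tau)\}.$$
The function $\psi$ is convex, with $\psi(0)=0$ and $0\le\psi'\le\log n$. Hence
$$0\le\kappa(\Theta)=\int_0^2(2\tau-2)\psi'(\tau)\,d\tau\le\log n. \tag{1}$$

### A. The Constrained Least Squares Estimator

The constrained LSE minimizes $\|Y-\Pi\Theta\Pi^\top\|_F$ over $\mathcal T'_n\times\mathcal S'_n$. We use only that it lies in this set and fits $Y$ at least as well as the truth.

**Theorem 1 (Guarantee for the constrained LSE).** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. If the true parameter $(\Theta,\Pi)\in\mathcal T'_n\times\mathcal S'_n$ satisfies*
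$$\rho(\Theta,\mathcal S_n')^2\ge2\sigma^2n\,\big(\kappa(\Theta)+\varepsilon\log n\big),$$
*then the constrained LSE fails with probability at most $e^{-cn\log n}$.*

For comparison, a union bound over $n!$ permutations requires $\rho>4\sigma\sqrt{n\log n}$ even when $\Theta$ is known.

The tridiagonal case gives an informal explanation of the smaller constant. If $E=2\eta\log n$, the data can distinguish among about $n^{\eta n}$ well-separated paths. Any larger family contains two paths that agree on their first $\eta n$ positions. Their squared Frobenius distance is at most about $8\eta(1-\eta)\sigma^2N$, and this never exceeds $2\sigma^2N$.

### B. The Information Threshold

**Theorem 2 (Strong converse).** *Assume Gaussian noise. For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every $\Theta\in\mathcal T_n$ with $\underline\kappa(\Theta)>\varepsilon\log n$, there is a set $\mathcal S_n'$ with*
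$$\rho(\Theta,\mathcal S_n')^2\ge2\sigma^2n\,\big(\underline\kappa(\Theta)-\varepsilon\log n\big)$$
*and*
$$\inf_{\widehat\Pi}\max_{\Pi\in\mathcal S_n'}\mathbb P_{\Theta,\Pi}(\widehat\Pi\text{ fails})\ge1-e^{-cn\log n}.$$

The next proposition covers the four families of examples in [1]: tridiagonal, band, polynomially decaying and linearly decaying matrices. The bands considered here have constant height. Put $g(E,\lambda)=E(2-E/\lambda)_+$, which has maximum $\lambda$ at $E=\lambda$.

**Proposition 1 (Examples).** *The following hold uniformly in $\mu>0$.*

(i) *If $\theta_j=\mu1\{j\le k\}$ with $1\le k<n/2$, then $\kappa$ and $\underline\kappa$ both equal $g(E,\log\frac{n-1}{k})+o(1)$.*

(ii) *If $\theta_j=\mu j^{-\beta}$ with fixed $\beta\ge1/2$, then $\kappa$ and $\underline\kappa$ both equal $g(E,\log n)+o(\log n)$.*

(iii) *If $\theta_j=\mu j^{-\beta}$ with fixed $0<\beta<1/2$, or if $\theta_j=\alpha+\mu(n-j)$, then $\kappa=O(1)$.*

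Combining Theorem 1 with (1), and Theorem 2 with case (i) for $k=1$ and $E=\log n$, gives the threshold.

**Corollary 1 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $n$, the constrained LSE fails with probability at most $e^{-cn\log n}$ on every parameter space with*
$$\rho^*\ge(\sqrt2+\varepsilon)\,\sigma\sqrt{n\log n}.$$
*Under Gaussian noise, there is a parameter space with $\rho^*\ge(\sqrt2-\varepsilon)\sigma\sqrt{n\log n}$ on which the minimax failure probability is at least $1-e^{-cn\log n}$.*

## III. Efficient Matrix Reordering via Signed Row Sums

**Algorithm 1.** Start with $I=\emptyset$. For $k=1,\dots,n$, choose $v\notin I$ maximizing
$$s_I(v)=\sum_{u\in I}Y_{uv}-\sum_{u\notin I\cup\{v\}}Y_{uv},$$
give $v$ position $k$, and add it to $I$.

Adding $v$ changes the score of $u$ by $2Y_{uv}$, so the running time is $O(n^2)$. The first step is the initialization used in [1]. The rule itself is a familiar greedy heuristic for linear arrangement [12], and left and right partial row sums are also used in [5].

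**Lemma 1 (Score gap).** *Let $Y=\Theta\in\mathcal T_n$, $\lambda=\theta_1-\theta_{\lceil n/2\rceil}$ and $I=[k]$, where $0\le k\le n-2$. Then $s_I(k+1)\ge s_I(v)+\lambda$ for all $v>k+1$, except that $s_\emptyset(1)=s_\emptyset(n)$. Consequently, if $\theta_1>\theta_{n-1}$, two permutations give the same disordered matrix only if they agree up to reversal.*

**Theorem 3 (Guarantee for Algorithm 1).** *On every parameter space with $10\sigma n^{3/2}\sqrt{\log n}\le\rho^*<\infty$, Algorithm 1 fails with probability at most $4/n$.*

The condition $\rho^*<\infty$ only excludes spaces in which there is nothing to distinguish.

## IV. Interplay Between Computational Efficiency and Statistical Accuracy

An arbitrary set $\mathcal S_n'$ has no short description, so a statement about efficiency must specify how the set is accessed. We allow queries of the form "is $\pi\in\mathcal S'_n$?".

**Theorem 4 (Query lower bound).** *Assume Gaussian noise, let $n$ be large, and let $\theta_k=\sigma(n-k)\sqrt{(\log n)/n}$. Consider any randomized algorithm that knows $\Theta$ and $\sigma$, observes $Y$, and makes at most $q$ membership queries. There are a set $\mathcal S_n'$ with*
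$$\tfrac1{12}\sigma n^{3/2}\sqrt{\log n}\le\rho(\Theta,\mathcal S_n')<\infty$$
*and a permutation $\Pi\in\mathcal S_n'$ on which the algorithm succeeds with probability at most $(q+1)e^{-\sqrt n}$.*

In this access model, the efficient threshold therefore exceeds the statistical threshold by a factor of order exactly $n$.

## V. Discussion

Corollary 1 settles the worst-case constant. For a general profile, $\kappa$ and $\underline\kappa$ need not agree, and we have not determined the threshold for every individual signal. The results are asymptotic: the relative error terms in our proof decay only as a power of $\log\log n$.

Theorem 4 is unconditional, but it concerns membership access. It makes no claim about a set $\mathcal S_n'$ that is known in advance or given as an explicit list.

## VI. Proof of Main Results

We rescale so that $\sigma=1$. Except in Theorem 3 and Lemma 1, $n$ is assumed large. For a pair $\{u,v\}$ write
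$$a=|u-v|,\qquad b=|\pi(u)-\pi(v)|,\qquad b'=|\pi'(u)-\pi'(v)|.$$
As observed in [1], the rearrangement inequality gives, for any profiles $x$ and $y$,
$$\|y-x\|\le\|y^\pi-x\|,\qquad\text{and hence}\qquad\|x^\pi-x\|\vee\|y^\pi-y\|\le2\|y^\pi-x\|. \tag{2}$$

### A. Two Deterministic Propositions

Let $F=\log^3n$, and let $L$ be the least power of two with $L\ge\log^{10}n$. Fix profiles $x,y$ and let
$$\mathcal B=\{\pi:\|y^\pi-x\|\le12\sqrt N\}.$$

To each $\pi\in\mathcal B$ we will attach a partition of the items into *pieces*, and to each piece $P$ an integer *scale* $K_P\in[1,n/L]$. Write $\ell_P=\min P$, and $K_v=K_P$ for $v\in P$. The *record* $W$ of $\pi$ consists of:

- the pieces and their scales;
- the differences $\pi(u)-\pi(v)$ for $u,v$ in the same piece;
- the integers $\lfloor\pi(\ell_P)/\lceil K_P/L^3\rceil\rfloor$.

Two permutations with the same record satisfy $|\pi(v)-\pi'(v)|\le K_v/L^3$ for all $v$. Put
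$$G(W)=\sum_Pf_x(K_P).$$

**Proposition 2 (Multiscale description).** *The pieces and scales can be chosen so that there are at most $e^{O(n\log\log n)}$ records, and so that every $\pi\in\mathcal B$, with record $W$, has the following properties.*

(a) *Every piece has $f_x(K_P)\le F$. If $K_P>1$, then $\pi(P)$ has diameter at most $L^3$.*

(b) *Let $1\le J_v\le K_v$ be integers and $J_{uv}=J_u\vee J_v$. If $|\pi(v)-\pi'(v)|\le J_v/L^3$ for all $v$, then*
$$\sum_{\{u,v\}}(t_{b\vee J_{uv}}-t_{b'\vee J_{uv}})^2\le5n\qquad\text{for }t\in\{x,y\}.$$

(c) *There is a vector $m_W$, depending on $\pi$ only through $W$, such that*
$$\|y^\pi-m_W\|^2+G(W)\le\|y^\pi-x\|^2+o(N).$$

(d) *If $y=x$, then $2G(W)\le\|x^\pi-x\|^2+o(N)$.*

Part (c) says that all competitors with record $W$ pay a common cost $G(W)$ in addition to their squared distance from a common center. The same quantity bounds their number.

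**Proposition 3 (Singleton-type bound).** *Let $\varepsilon\in(0,1)$ and $T=2+\varepsilon/6$, and let $\kappa$ be computed from $x$. Suppose that the members of $\mathcal C\subseteq\mathcal B$ share a record $W$, and that distinct vectors in $\{x^\pi:\pi\in\mathcal C\}$ are at squared distance at least $n\kappa+\varepsilon N$. Then there are at most $4^ne^{G(W)/T}$ such vectors.*

### B. Proof of Theorem 1

Relabel the items so that the true permutation is the identity, and let $x$ be the true profile. If $x$ is constant, failure is impossible, so assume it is not. Define
$$Q(y,\pi)=\|y^\pi-x\|^2-2\langle Z,y^\pi-x\rangle .$$
Let $\eta\in(0,1)$ be a constant to be chosen.

Fitting the diagonal can reduce the residual sum of squares by at most $n\bar Z^2$, where $\bar Z$ is the average diagonal noise. So the LSE $(\hat y,\hat\pi)$ satisfies $2Q(\hat y,\hat\pi)\le n\bar Z^2$. With probability at least $1-2e^{-\eta N}$ this gives $Q(\hat y,\hat\pi)\le\eta N$.

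**Step I: localization.** For each $\pi$, the vectors $t^\pi-sx$ with $t\in\mathbb R^{n-1}$ and $s\in\mathbb R$ form a space of dimension at most $n$. Take a $1/2$-net of size at most $5^n$ of each unit sphere. A union bound shows that
$$\langle Z,w\rangle\le5\sqrt N\,\|w\|$$
on all these spaces, except with probability $n!\,5^ne^{-25N/8}\le e^{-N}$. On this event, $Q(\hat y,\hat\pi)\le N$ forces $\|\hat y^{\hat\pi}-x\|\le11\sqrt N$. By (2), $\|\hat y-x\|\le11\sqrt N$ as well.

Let $\mathcal N$ be a maximal $\sqrt n$-separated set of profiles within distance $11\sqrt N$ of $x$. By volume, $|\mathcal N|\le(1+22\sqrt{\log n})^n$. Replacing $\hat y$ by its nearest point $y\in\mathcal N$ changes $Q$ by $O(\sqrt{nN})$. Therefore
$$\|y^{\hat\pi}-x\|\le12\sqrt N,\qquad Q(y,\hat\pi)\le\eta N+o(N). \tag{3}$$

**Step II: the union bound.** Apply Proposition 2 to $(x,y)$ for each $y\in\mathcal N$. By Proposition 3 and Lemma 1, at most $2\cdot4^ne^{G(W)/T}$ members of $\mathcal S'_n\cap\mathcal B$ have a given record $W$. Hence, except with probability $e^{-\eta N+o(N)}$,
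$$\langle Z,m_W-x\rangle\le\sqrt{2\eta N}\,\|m_W-x\|,$$
$$\langle Z,y^\pi-m_W\rangle\le\sqrt{2G(W)/T+2\eta N}\;\|y^\pi-m_W\|$$
hold simultaneously for all such $y$, $W$ and $\pi$.

Put $\Delta=\|y^\pi-x\|^2$ and $r=\|y^\pi-m_W\|$. By Proposition 2(c), both $r$ and $\|m_W-x\|$ are at most $25\sqrt N$. Using $2r\sqrt G\le r^2+G$ and Proposition 2(c) again,
$$Q(y,\pi)\ge\Delta-2r\sqrt{2G(W)/T}-C\sqrt\eta\,N\ge\big(1-\sqrt{2/T}\big)\Delta-C\sqrt\eta\,N-o(N),$$
where $C$ is absolute.

If $x^\pi\ne x$, then (2) and the separation assumption give $\Delta\ge\varepsilon N/4$. For $\eta$ small enough in terms of $\varepsilon$, this is incompatible with (3) when $\pi=\hat\pi$. Thus $x^{\hat\pi}=x$. ∎

### C. Proof of Theorem 2

Let $\tau$ attain the maximum defining $\underline\kappa$. Since $\psi\ge0$ and $\underline\kappa>\varepsilon\log n$, we have $\varepsilon/2<\tau\le2$ and $E<2\log n$. Put $d=n\underline\kappa-\varepsilon N\in(0,4N]$.

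**Step I: packing.** We count the permutations with $\|x^\pi-x\|^2\le d$, using Proposition 2 with $y=x$. At most $\prod_PK_P$ permutations share a record. The inequality $\tau\log K\le f_x(K)+\psi(\tau)$ and part (d) give
$$\sum_P\log K_P\le\frac{d/2+n\psi(\tau)}{\tau}+o(N)\le N-\frac{nE}2-\frac{\varepsilon N}4+o(N).$$
There are $e^{o(N)}$ records, so the right side also bounds the logarithm of the size of the ball. By relabeling, all balls of this radius have the same size. A maximal set $\mathcal S_n'$ with pairwise squared distances $\|x^\pi-x^{\pi'}\|^2>d$ therefore satisfies
$$\log|\mathcal S_n'|\ge nE/2+\varepsilon N/4-o(N).$$
It has $\rho(\Theta,\mathcal S_n')^2\ge2d$, as required.

**Step II: change of measure.** Let $\mathbb P_0$ be the law of the data when every off-diagonal mean is replaced by $x_{n-1}$. Under $\mathbb P_\pi$, the variable $\log(d\mathbb P_\pi/d\mathbb P_0)$ has law $N(s/2,s)$, where
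$$s=\sum_k(n-k)(x_k-x_{n-1})^2\le nE\le2N.$$
Given an estimator, the events $A_\pi=\{x^{\hat\pi}=x^\pi\}$, $\pi\in\mathcal S_n'$, are disjoint. Splitting according to whether the log-likelihood ratio exceeds $s/2+\varepsilon N/8$ gives
$$\mathbb P_\pi(A_\pi)\le e^{nE/2+\varepsilon N/8}\,\mathbb P_0(A_\pi)+e^{-\varepsilon^2N/256}.$$
The average over $\pi\in\mathcal S_n'$ is at most $e^{-\varepsilon N/8+o(N)}+e^{-\varepsilon^2N/256}$. ∎

### D. Proof of Theorem 3

Assume that the true permutation is the identity and that $\theta_1>\theta_{n-1}$. Since $\rho^*<\infty$, the set $\mathcal S_n'$ contains two permutations that do not agree up to reversal. By Lemma 1 they give different matrices. The ridge condition then yields
$$\rho^*\le n(\theta_1-\theta_{n-1})\le2n\lambda,$$
so $\lambda\ge5\sqrt N$.

There are at most $2n^2$ scores $s_I(v)$ in which $I$ is an initial or final segment of $[n]$. Each has sub-Gaussian noise with variance proxy at most $n$. All these noises are smaller than $\lambda/2$ in absolute value, except with probability $4n^2e^{-\lambda^2/(8n)}\le4/n$. On that event, Lemma 1 and its mirror image show that the algorithm starts at one end and selects the items in order. ∎

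### E. Proof of Theorem 4

Let $\beta=\sqrt{(\log n)/n}$ and $m=\lfloor n/2\rfloor$. For $\omega\in\{\pm1\}^m$, let $\pi_\omega$ exchange $2i-1$ and $2i$ exactly when $\omega_i=-1$. Let $\pi^\circ$ be the cyclic shift by $m$. Draw $\omega$ uniformly, take $\mathcal S_n'=\{\pi_\omega,\pi^\circ\}$, and let $\pi_\omega$ be the truth.

Take $u$ among the first $\lfloor n/8\rfloor$ items and $v$ among the last $\lfloor n/8\rfloor$. Their distance is at least $3n/4-2$ under $\pi_\omega$ and at most $n/4$ under $\pi^\circ$. Hence
$$\rho\ge\sqrt2\,\lfloor n/8\rfloor\,\beta\,(n/2-2)\ge\beta n^2/12 .$$

We can write $x^{\pi_\omega}=\bar x+\sum_i\omega_iA_i$ with $\bar x$ independent of $\omega$. Here $A_i$ has entry $\frac\beta2(-1)^u\operatorname{sign}(v-u)$ when $u\in\{2i-1,2i\}$ and $v\notin\{2i-1,2i\}$, and is zero elsewhere. These vectors are orthogonal, with $\|A_i\|^2=\beta^2(n-2)/2\le\frac12\log n$. The signs are thus observed through independent Gaussian channels. With $\Phi$ the normal distribution function, any estimator of $\omega$ is correct with probability at most
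$$\Phi\big(\sqrt{(\log n)/2}\big)^m\le\exp(-n^{3/4-o(1)})\le e^{-\sqrt n}.$$

Simulate the algorithm, answering yes only to the query $\pi^\circ$, and list its queries and its output. The real run coincides with the simulation until $\pi_\omega$ is queried. So the real run can succeed only if one of these at most $q+1$ permutations has $x^\pi=x^{\pi_\omega}$. Distinct $\omega$ give distinct vectors $x^{\pi_\omega}$, so each list entry defines an estimator of $\omega$. A union bound finishes the proof. ∎

## VII. Proof of Technical Results

### A. Multiscale Description: Proof of Proposition 2

Put $z=x+y$. The increments of $z$ dominate those of $x$ and $y$, so $f_x,f_y\le f_z$. Fix $\pi\in\mathcal B$ and define the row errors
$$e_v=\sum_{u\ne v}(z_b-z_a)^2.$$
By (2),
$$\sum_ve_v=O(N),\qquad\sum_{k\le n/2}(x_k-y_k)^2=O(\log n). \tag{4}$$

**Step I: pieces.** For powers of two $A$ and $B$, let $\nu_v(A,B)$ be the number of items $u$ with $|u-v|\le A$ and $|\pi(u)-\pi(v)|\le B$. Call $v$ *$(A,B)$-dense* if $L^2\le A\le n$ and $\nu_v(A,B)\ge A/L$. Let $w_v$ be the least $B$ for which $v$ is $(A,B)$-dense for some $A$. Taking $A=L^2$ and $B\ge n$ shows that $w_v\le2n$.

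Call a pair *linked* if $a\le L^2$ and $b\le L^2$. The pieces are the connected components of the graph of linked pairs. Put $H_P=\min_{v\in P}w_v/L$.

We claim that, for every $v\in P$,
$$\sum_{\substack{u\ne v\text{ not linked to }v\\ a,\,b\le H_P}}\frac1{\sqrt{ab}}=O\Big(\frac{\log^2n}{\sqrt L}\Big). \tag{5}$$
Group the terms by the powers of two with $A/2<a\le A$ and $B/2<b\le B$. In every group $B<w_v$.

- If $A\ge L^2$, the group has at most $\min(A/L,2B)$ terms.
- If $A<L^2$, then $B>L^2$ because the pairs are not linked. Since $\nu_v(L^2,B)<L$, the group has at most $\min(2A,L)$ terms.

Both counts are at most $\sqrt{2AB/L}$. Each term is at most $2/\sqrt{AB}$ and there are $O(\log^2n)$ groups, which proves (5).

**Step II: scales.** Suppose that $H_P\ge L^5$. Let $K$ be the least integer in $[H_P/L,H_P/2]$ that minimizes $K(x_K-y_K)^2$. The sum of $1/K$ over this range is at least $\log(L/2)$, so (4) gives
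$$K(x_K-y_K)^2=O(\log n/\log\log n). \tag{6}$$
Note that $L^4\le K\le n/L$. As $K$ depends only on $H_P$, it takes $O(\log n)$ values.

Let $h=\lfloor2K/L^3\rfloor$, and let $R(p)=\max(p-1,n-p)$ be the largest distance from position $p$ to another position. Call $P$ *loose* if $H_P\ge L^5$, $|P|\le L$, $\ell_P>2n/L$, and
$$f_z(2K)\le F,\qquad\sum_{k=K}^{R(\pi(v))}(z_k-z_{k+h})^2\le1\quad\text{for all }v\in P. \tag{7}$$
Set $K_P=K$ for loose pieces and $K_P=1$ for all others. Part (a) follows at once.

**Step III: only $O(n/\log n)$ pieces with $H_P\ge L^5$ are not loose.** Write $\ell=\ell_P$ and $H=H_P$. Let $r_K$ be the largest $r\le n-1$ with $\sum_{k=K}^r(z_k-z_{k+h})^2\le1$. Discard the following pieces:

- those with $|P|>L$ or $\ell\le2n/L$, of which there are $O(n/L)$;
- those with $e_\ell>F/2$, of which there are $O(N/F)$ by (4);
- those with $e_u>L^2$ for some $|u-\ell|\le L$, of which there are $O(N/L)$ by (4);
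- those with $|R(\pi(\ell))-r_K|\le2n/L$, of which there are $O(n/L)$ for each value of $K$.

The total is $O(n/\log n)$. We show that every remaining piece satisfies (7).

*The first inequality.* The items $u=\ell-a$ with $1\le a\le H$ exist, and none is linked to $\ell=\min P$. The map $s\mapsto(s-z_H)_+$ is a contraction, and $(z_k-z_H)_+^2\le f_z(H)/k$. Therefore
$$e_\ell\ge\sum_{a=1}^H\big((z_a-z_H)-(z_b-z_H)_+\big)^2\ge f_z(H)\Big(1-2\sum_{a\le H:\ b\le H}\frac1{\sqrt{ab}}\Big)\ge\frac{f_z(H)}2,$$
by (5). Thus $f_z(2K)\le f_z(H)\le F$.

*The second inequality.* Let $R=R(\pi(\ell))$. For $k\in\mathbb Z$ and $j\ge0$ define
$$t_k=z_{\min(k\vee K,\;R-K)},\qquad\Omega(j)=\sum_{k\in\mathbb Z}(t_k-t_{k+j})^2.$$
Since $t$ is monotone, $\Omega$ is nondecreasing and $\Omega(i+j)\ge\Omega(i)+\Omega(j)$. Let $\mathbf t_p=(t_{|p-q|})_{q\in[n]}$.

Because $\nu_\ell(L^2,w_\ell/2)<L$, some $u\in[\ell-L,\ell-1]$ has
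$$j:=|\pi(u)-\pi(\ell)|>w_\ell/2\ge K.$$
The vectors $\mathbf t_\ell$ and $\mathbf t_u$ agree on the coordinates between $u$ and $\ell$. The coordinates on either side contribute at most $\Omega(L)$ to their squared distance. Hence
$$\|\mathbf t_\ell-\mathbf t_u\|^2\le2\Omega(L)\le\Omega(K)/4 .$$

In contrast, we claim that $\|\mathbf t_{\pi(\ell)}-\mathbf t_{\pi(u)}\|^2\ge\Omega(K)$. Consider the coordinate at distance $k\in[0,R]$ from $\pi(\ell)$, on its longer side.

- If $\pi(u)$ lies on the opposite side, the entries differ by $t_k-t_{k+j}\ge t_k-t_{k+K}$.
- If it lies on the same side, they differ by $|t_k-t_{|k-j|}|$. This is at least $t_k-t_{k+K}$ for $k\le(j-K)/2$, and at least $t_{k-K}-t_k$ for $k\ge(j+K)/2$.

In both cases each term of $\Omega(K)=\sum_{k=0}^{R-K}(t_k-t_{k+K})^2$ is matched to its own coordinate, which proves the claim.

For $k\ge1$, $t_k$ is $z_k$ clipped to a fixed interval, and clipping is a contraction. Thus $\sum_s(t_{|\pi(v)-\pi(s)|}-t_{|v-s|})^2\le e_v$ for each $v$. The triangle inequality gives
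$$\sqrt{\Omega(K)}\le\tfrac12\sqrt{\Omega(K)}+\sqrt{e_\ell}+\sqrt{e_u},$$
so $\Omega(K)\le16L^2$. Since $\lfloor K/h\rfloor\ge L^3/2$, superadditivity yields $\Omega(h)\le32/L\le1$.

It follows that $r_K\ge R-2K\ge R-2n/L$. The piece was not discarded, so in fact $r_K>R+2n/L$. Every $v\in P$ has $R(\pi(v))\le R+L^3\le r_K$, which proves (7).

**Step IV: counting records.** We describe the record in three stages, each with $e^{O(n\log L)}$ possibilities.

First, for each pair of powers of two $L^2\le A\le n$ and $B\le2n$, tile $[n]^2$ by $A\times B$ rectangles. Mark the rectangles that contain a point $(v,\pi(v))$ with $v$ being $(A,B)$-dense. A marked rectangle and its eight neighbors contain at least $A/L$ points of the graph of $\pi$. Three adjacent columns of rectangles contain at most $3A$ points, and each point is counted for at most three rectangles of the middle column. So each column has at most $9L$ marked rectangles.

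As $A\ge L^2$, there are $O(n\log^2n/L)$ marked rectangles in all, and their list has $e^{O(n)}$ possibilities. For each $v$, we then name a marked rectangle of height $w_v$ that contains $(v,\pi(v))$. There are $O(L\log^2n)$ choices. This determines $w_v$ and an interval of length $w_v$ containing $\pi(v)$.

Second, give a rooted spanning forest of the graph of linked pairs, with the difference of positions along each edge. There are $O(L^4)$ choices per item. This determines the pieces, the differences within them, and each $H_P$. One further bit per piece determines $K_P$.

Third, give the integers $\lfloor\pi(\ell_P)/\lceil K_P/L^3\rceil\rfloor$. The first two stages confine $\pi(\ell_P)$ to an interval of length $LH_P$. If $P$ is loose or $H_P<L^5$, this length is at most $L^6K_P$, which leaves $O(L^9)$ choices. By Step III there are $O(n/\log n)$ other pieces, with at most $n$ choices each.

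Since $\log L=O(\log\log n)$, the bound on the number of records follows.

**Step V: proof of (b).** It suffices to prove the bound with $z$ in place of $t$. Assign each pair to an endpoint $v$ with $J_v=J_{uv}$. Fix $v$, and put $J=J_v$, $K=K_v$ and $i=\lfloor2J/L^3\rfloor$. The pairs assigned to $v$ have $|b-b'|\le i$. They contribute nothing unless $i\ge1$, in which case $v$ lies in a loose piece and $i\le h$.

Each nonzero contribution is at most $(z_k-z_{k+i})^2$, where $k=b\vee J$ if $b'>b$, and $k=(b-i)\vee J$ if $b'<b$. In both cases $J\le k\le R(\pi(v))$. A value $k>J$ arises at most four times. The value $k=J$ requires $J-i<b\le J+i$, so it arises at most $4i$ times.

Let $\delta=z_J-z_{2K}$. Then $J\delta^2\le f_z(2K)\le F$, and telescoping gives
$$\sum_{J\le k<K}(z_k-z_{k+i})^2\le i\delta^2.$$
The terms with $K\le k\le R(\pi(v))$ sum to at most $1$ by (7). So the pairs assigned to $v$ contribute at most $4+8i\delta^2\le4+16F/L^3\le5$.

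**Step VI: proof of (c) and (d).** Let $K_{uv}=K_u\vee K_v$. Define vectors $X$ and $\xi$ that vanish on linked pairs and otherwise have entries
$$X_{uv}=(x_a-x_{K_{uv}})_+,\qquad\xi_{uv}=(y_b-y_{K_{uv}})_+ .$$
Assign each pair to an endpoint $v$ with $K_v=K_{uv}$.

For every pair,
$$|\xi_{uv}-X_{uv}|\le|y_b-x_a|+|x_{K_v}-y_{K_v}|\,1\{\min(a,b)<K_v\}.$$
The indicator equals one for at most $4(K_v-1)$ pairs assigned to $v$. By (6),
$$\|\xi-X\|\le\|y^\pi-x\|+o(\sqrt N).$$

The product $\xi_{uv}X_{uv}$ vanishes unless the pair is not linked and $a,b<K_v$. In that case it is at most $F/\sqrt{ab}$, by (7). So (5) gives $\langle\xi,X\rangle=O(nF\log^2n/\sqrt L)=O(n)$. Consequently,
$$\|\xi\|^2+\|X\|^2\le\|y^\pi-x\|^2+o(N). \tag{8}$$

For a loose piece $P$, the pairs $\{\ell_P-k,\ell_P\}$ with $1\le k\le K_P$ are not linked. They contribute at least $f_x(K_P)$ to $\|X\|^2$. Different pieces give different pairs, so
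$$\|X\|^2\ge G(W). \tag{9}$$

For each record $W$, fix a permutation $\pi_W\in\mathcal B$ with that record, and let $m_W$ be the vector $y^\pi-\xi$ computed for $\pi_W$. In general, $y^\pi-\xi$ equals $y_b$ on linked pairs and $y_{b\vee K_{uv}}$ on the others. The record determines the linked pairs and the values of $b$ on them. Part (b) with $J_v=K_v$ therefore gives
$$\|y^\pi-m_W\|\le\|\xi\|+\sqrt{5n}.$$
Together with (8) and (9), this proves (c).

For (d), let $y=x$. In each loose piece take the item $v$ of smallest position. If $\pi(v)>n/L$, pair it with the items at positions $\pi(v)-k$ for $1\le k\le K_P$. These pairs are not linked, are different for different pieces, and contribute at least $f_x(K_P)$ to $\|\xi\|^2$. At most $n/L$ pieces have $\pi(v)\le n/L$. Hence $\|\xi\|^2\ge G(W)-nF/L$, and (8) and (9) give (d). ∎

### B. Singleton-Type Bound: Proof of Proposition 3

We refine the record in at most $4^ne^{G(W)/T}$ ways, and show that each refinement determines $x^\pi$ for $\pi\in\mathcal C$.

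**Step I: two integrals.** Let $M_\tau$ be the least maximizer in the definition of $\psi(\tau)$. It is nondecreasing in $\tau$. Except at finitely many points, $\psi'(\tau)=\log M_\tau$ and $f_x(M_\tau)=\tau\psi'(\tau)-\psi(\tau)$. Integration by parts gives $\int_0^2f_x(M_\tau)\,d\tau=\kappa$. Since $\psi\ge0$, we also have $f_x(M_\tau)\le\tau\log n$. As $2<T<3$,
$$\frac1T\int_0^Tf_x(M_\tau)\,d\tau\le\frac\kappa2+\frac\varepsilon4\log n. \tag{10}$$

For any $1\le K\le n-1$, the set of $\tau\in[0,T]$ with $M_\tau<K$ is an initial interval, possibly empty. If its length is $s$, then
$$\int_0^T(\log K-\log M_\tau)_+\,d\tau=s\log K-\psi(s)\le f_x(K). \tag{11}$$

**Step II: refining the record.** Divide the positions into $D=\lceil\log n\rceil$ consecutive blocks of size at most $\lceil n/D\rceil$. Fix a permutation $\pi_W$ with record $W$, and let $j(P)$ be the block containing $\pi_W(\ell_P)$. For $U\in[0,1)$, let $\tau_j$ be $T$ times the fractional part of $U+j/D$, and set
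$$J_P=\min(K_P,M_{\tau_{j(P)}}).$$
If $U$ is uniform, each $\tau_j$ is uniform on $[0,T)$. By (11) we can fix $U$ so that
$$\sum_P\log(K_P/J_P)\le G(W)/T .$$

Refine the record by adding $\lfloor\pi(\ell_P)/\lceil J_P/L^3\rceil\rfloor$ for each piece. Given $W$, this integer takes at most $K_P/J_P+3\le4K_P/J_P$ values. So there are at most $4^ne^{G(W)/T}$ refinements.

**Step III: the diameter of a refined class.** Let $\pi,\pi'\in\mathcal C$ have the same refinement, and put $J_v=J_P$ for $v\in P$. Then $|\pi(v)-\pi'(v)|\le J_v/L^3$ for all $v$. Write
$$x^\pi_{uv}=x_{b\vee J_{uv}}+\zeta_{uv},\qquad\zeta_{uv}=(x_b-x_{J_{uv}})_+,$$
and define $\zeta'$ from $\pi'$ in the same way. Both vectors are nonnegative, so Proposition 2(b) gives
$$\|x^\pi-x^{\pi'}\|\le\big(\|\zeta\|^2+\|\zeta'\|^2\big)^{1/2}+\sqrt{5n}. \tag{12}$$

To bound $\|\zeta\|^2$, group the pairs by the smaller of their two positions, $p$. Only pairs with $b<n/L$ contribute. The group contributes at most $f_x(J^*)$, where $J^*$ is the largest $J_v$ among items with positions in $[p,p+n/L]$. This is always at most $F$.

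By Proposition 2(a), an item $v\in P$ with $J_v>1$ satisfies
$$|\pi(v)-\pi_W(\ell_P)|\le L^3+K_P/L^3\le n/L .$$
Hence $J^*\le M_{\tau_j}$ whenever $p$ lies in block $j$ at distance more than $2n/L$ from both of its ends. It follows that
$$\|\zeta\|^2\le\lceil n/D\rceil\sum_{j=1}^Df_x(M_{\tau_j})+O(DFn/L).$$

The function $\tau\mapsto f_x(M_\tau)$ is nondecreasing and at most $3\log n$ on $[0,T]$. Exactly one $\tau_j$ falls in each of $D$ equal subintervals. Comparing the sum with the integral in (10) gives
$$\|\zeta\|^2\le n\kappa/2+\varepsilon N/4+O(n).$$
The same bound holds for $\zeta'$. By (12),
$$\|x^\pi-x^{\pi'}\|^2\le n\kappa+\varepsilon N/2+o(N)<n\kappa+\varepsilon N,$$
so $x^\pi=x^{\pi'}$. ∎

### C. Score Gap: Proof of Lemma 1

Let $m=n-k$. For $1\le j\le m$ we have $s_I(k+j)=U_j-V_j$, where
$$U_j=\sum_{i=j}^{j+k-1}\theta_i,\qquad V_j=\sum_{i=1}^{j-1}\theta_i+\sum_{i=1}^{m-j}\theta_i .$$
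The sequence $U_j$ is nonincreasing. The sequence $V_j$ is concave and satisfies $V_j=V_{m+1-j}$. For $2\le j\le m-1$, the score gap is therefore at least
$$(U_1-U_2)+(V_2-V_1)=(\theta_1-\theta_{k+1})+(\theta_1-\theta_{m-1})\ge\lambda,$$
because one of $k+1$ and $m-1$ is at least $\lceil n/2\rceil$. For $j=m$ and $k\ge1$, the gap is
$$U_1-U_m=\sum_{i=1}^{m-1}(\theta_i-\theta_{i+k})\ge(\theta_1-\theta_{m-1})+(\theta_{m-1}-\theta_{n-1})\ge\lambda .$$
For $j=m$ and $k=0$ the gap is zero.

If $\theta_1>\theta_{n-1}$, the ridge condition gives $\lambda>0$. Applied to $\Pi\Theta\Pi^\top$, Algorithm 1 then returns $\pi$ or its reversal. So that matrix determines $\pi$ up to reversal. ∎

### D. Examples: Proof of Proposition 1

Suppose that on $[0,2]$
$$\psi(\tau)=\tau s+(\tau\lambda-E)_+,\qquad s+\lambda=\log(n-1). \tag{13}$$
Direct integration gives $\kappa=g(E,\lambda)$. Moreover,
$$\underline\kappa=\max_{0\le\tau\le2}\{\tau(2\lambda-E)-2(\tau\lambda-E)_+\}+o(1)=g(E,\lambda)+o(1).$$
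A uniform error $\delta$ in (13) changes both quantities by $O(\delta)$.

(i) Here $f_x(K)=E\,1\{K>k\}$, so (13) holds with $s=\log k$.

(ii) If $\beta=1/2$, then $f_x(K)=\mu^2(\log K+O(1))$. If $\beta>1/2$, then $f_x(K)/\mu^2$ increases to a finite positive limit. In both cases, uniformly in $K$ and $\mu$,
$$f_x(K)\ge E\Big(\frac{\log K}{\log(n-1)}-o(1)\Big).$$
For $E\le2\log n$, this bound and the choices $K=1$ and $K=n-1$ give (13) with $s=0$ and error $o(\log n)$. The same holds for larger $E$, since $\psi$ is nonnegative and decreases as $\mu$ grows.

(iii) For $K\ge2$ we have $f_x(K)\asymp(K/K_0)^p$, where $K_0=\mu^{-2/p}$. Here $p=1-2\beta$ for polynomial decay and $p=3$ for linear decay. Let $K_1$ be an integer in $[1,n-1]$ nearest to $K_0$. Then $f_x(K_1)=O(1)$, and $f_x(K)\gtrsim(K/K_1)^p$ for $K_1<K\le n-1$. Hence $\psi(\tau)=\tau\log K_1+O(1)$ on $[0,2]$, and $\kappa=O(1)$. The constants in (ii) and (iii) may depend on $\beta$. ∎
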